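\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\begin{frontmatter}

\title{The limit distribution functions of lattice polynomials from the uniform distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine all weak limits of distribution functions of lattice polynomials in independent uniform variables, that is, the closure of the set
of reliability polynomials. A distribution function $F$ on $[0,1]$ is such a limit if and only if $L_t^{-1}(F(t))$ is nondecreasing in $t$, where
$L_t$ is Lebesgue's singular function with parameter $t$. The necessity is essentially known. We prove the sufficiency, and we show that read-once
polynomials already reach every limit. Moreover, any coherent system of independent identical components can be imitated, with arbitrarily
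small relative error, by a series-parallel system of such components. With $n$ variables, the worst-case error in L\'evy distance is of order
$\sqrt{\log n/n}$ for general lattice polynomials and, up to logarithmic factors, of order $n^{-0.234\ldots}$ for read-once ones.
\end{abstract}

\end{frontmatter}

%---------------------------------------------------------------------------------------------- Section 1
\section{Introduction}

Let $h$ be a lattice polynomial, that is, a function built from its variables by minima and maxima, and let $\X=(X_1,X_2,\ldots)$ be a sequence
of independent uniform variables on $[0,1]$. Marichal \cite{Mar06} computed the distribution function $F_h$ of $h(\X)$, and Marichal and
Kojadinovic \cite{MarKoj08} did so for linear combinations of lattice polynomials. Their formulas lead from the function to its distribution.
Whoever designs an aggregation rule or a system faces the converse problem: which distributions can be produced, and with how many variables?

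For lattice polynomials this problem has a long history, because the functions $F_h$ are exactly the reliability polynomials of coherent systems.
Moore and Shannon \cite{MooSha56} found the restriction $t(1-t)F_h'\geqslant F_h(1-F_h)$ (see also \cite{BirEsaSau61}) and built networks for
which $F_h$ is nearly a step. Birnbaum, Esary, and Marshall \cite{BirEsaMar66} identified the limit lifetimes of systems of exponential components
with {\em arbitrary}\/ rates as the distributions with increasing failure rate average. Ahlberg and Steif \cite{AhlSte17} showed that every
nondegenerate distribution is a limit of variables $h(\X)$ {\em after affine rescaling}. For identical components and without rescaling, the
Kruskal--Katona theorem describes the coefficients of $F_h$ for each fixed number of variables \cite{DAnDeS15}, and Ellis, Keller, and Lifshitz
\cite{EllKelLif19} derived from it the best lower bound on $F_h'(t)$ in terms of $t$ and $F_h(t)$.

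Here we prove that this last bound is the only obstruction, which gives a complete description of the weak limits of the functions $F_h$
(Theorem~\ref{thm:main}). We also prove that every limit is reached by {\em read-once}\/ polynomials, in which no variable occurs twice. These
correspond to series-parallel systems, a very small subclass of the coherent systems. Nevertheless, when the components are independent and
identical, any coherent system can be replaced with a series-parallel one whose reliability and failure probability are both correct up to an
arbitrarily small relative error, simultaneously for all component reliabilities (Theorem~\ref{thm:relative}).

The two classes differ in the number of variables they need. We show that the worst-case error in L\'evy distance with $n$ variables is of order
$\sqrt{\log n/n}$ in general, whereas for read-once polynomials it is $n^{-\gamma}$ up to logarithmic factors (Theorem~\ref{thm:rates}), where
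$$
\gamma:=\frac{1}{1+\alpha}=0.234\ldots,\qquad \alpha:=\frac{\log 2}{\log(\sqrt5-1)}=3.27\ldots
$$
The exponent $\alpha$ was found by Valiant \cite{Val84} and proved optimal by Boppana \cite{Bop89} (see also \cite{DubZwi97}) for the case in which
the target distribution is a point mass.

Section 2 introduces the family of curves on which the description rests. Section 3 gives the limit distributions, and Section 4 the rates.
Section 5 contains applications to system lifetimes, their moments, and percolation.

We write $[n]:=\{1,\ldots,n\}$, $\wedge:=\min$, and $\vee:=\max$. The letters $c$ and $C$ denote positive absolute constants, which may change from
line to line. The L\'evy distance $d(F,G)$ is the infimum of those $\varepsilon>0$ for which
$F(t-\varepsilon)-\varepsilon\leqslant G(t)\leqslant F(t+\varepsilon)+\varepsilon$ for all $t$. It metrizes weak convergence.

%---------------------------------------------------------------------------------------------- Section 2
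\section{Lattice polynomials and Lebesgue's singular function}

A {\em lattice polynomial}\/ is given by an expression in finitely many variables and the operations $\wedge,\vee$. If constants from $[0,1]$ are
also allowed, we speak of a {\em weighted}\/ lattice polynomial \cite{Mar08}. In both cases we set $F_h(t):=\Pr[h(\X)\leqslant t]$, and we call $h$
{\em read-once}\/ if it has an expression in which no variable occurs twice. When $f$ and $g$ have no variable in common,
\begin{equation}\label{eq:ops}
F_{f\vee g}=F_fF_g,\qquad F_{f\wedge g}=F_f+(1-F_f)F_g.
\end{equation}

To a lattice polynomial $h$ in $x_1,\ldots,x_n$ corresponds a family $\mathcal{A}_h$ of subsets of $[n]$, closed under taking supersets, such that
$h(\mathbf{x})\leqslant t$ if and only if $\{i: x_i\leqslant t\}\in\mathcal{A}_h$. Every such family other than $\varnothing$ and $2^{[n]}$ arises in
this way. If $\mathcal{A}_h$ has $a_m$ members of size $m$, then
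\begin{equation}\label{eq:Fh}
F_h(t)=\sum_{m=0}^n a_m\,t^m(1-t)^{n-m}\qquad (0\leqslant t\leqslant 1).
\end{equation}

For $0<t<1$, {\em Lebesgue's singular function}\/ is
$$
L_t(\lambda):=\Pr\Big[\sum_{i\geqslant 1}2^{-i}\,\mathbf{1}_{\{X_i>t\}}\leqslant\lambda\Big]\qquad (0\leqslant\lambda\leqslant 1).
$$
Under this distribution, a dyadic interval of length $2^{-j}$ whose $j$ binary digits include $z$ zeros has mass
\begin{equation}\label{eq:mass}
t^z(1-t)^{j-z}.
\end{equation}
Hence $L_t$ is an increasing homeomorphism of $[0,1]$, and both $L_t(\lambda)$ and $L_t^{-1}(u)$ are jointly continuous. Conditioning on $X_1$ gives
\begin{equation}\label{eq:L}
L_t\Big(\frac{\lambda}{2}\Big)=t\,L_t(\lambda),\qquad L_t\Big(\frac{1+\lambda}{2}\Big)=t+(1-t)\,L_t(\lambda).
\end{equation}

We will fix $\lambda$ and let $t$ vary. By (\ref{eq:ops}) and (\ref{eq:L}), if $\lambda\in(0,1)$ is a multiple of $2^{-N}$, then
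$t\mapsto L_t(\lambda)$ is the distribution function of a read-once lattice polynomial in at most $N$ variables. For instance, $\lambda=3/8$ gives
$x_1\vee(x_2\wedge x_3)$. Exactly one of the curves $t\mapsto L_t(\lambda)$ passes through each point of $(0,1)\times[0,1]$. For a function
$F:(0,1)\to[0,1]$ we set
$$
\Lambda_F(t):=L_t^{-1}\big(F(t)\big),
$$
and we call $F$ {\em admissible}\/ if $\Lambda_F$ is nondecreasing, that is, if $F$ crosses these curves only upwards. The slope of the curve
through $(t,u)$ is denoted by
$$
T(t,u):=\frac{\partial L_t(\lambda)}{\partial t}\Big|_{\lambda=L_t^{-1}(u)}.
$$
The function $T(1/2,\cdot)$ is twice Takagi's nowhere differentiable function \cite{HatYam84}. We only need the following regularity.

\begin{lem}\label{lem:reg}
Let $0<\kappa<1/2$. Each function $t\mapsto L_t(\lambda)$ is continuously differentiable, and there is a constant $C_\kappa$ such that
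$$
|T(t,u)-T(t,u')|\leqslant C_\kappa\,\omega(|u-u'|)\qquad (\kappa\leqslant t\leqslant 1-\kappa),
$$
where $\omega(x):=x\log(e/x)$. In particular, $T$ is bounded on $[\kappa,1-\kappa]\times[0,1]$.
\end{lem}

\begin{pf*}{Proof.}
Up to a countable set, any subinterval of $[0,1]$ is a disjoint union of dyadic intervals, at most two of each length. The mass (\ref{eq:mass}) is
at most $(1-\kappa)^j$, and its derivative is at most $j/\kappa$ times the mass in absolute value. The mass $\Delta(t)$ of the subinterval can
therefore be differentiated term by term and, for any integer $J\geqslant 0$,
$$
|\Delta'(t)|\leqslant\frac1\kappa\Big(J\Delta(t)+2\sum_{j>J}j(1-\kappa)^j\Big).
$$
Take $J=\lceil\kappa^{-1}\log(1/\Delta(t))\rceil$. The last assertion follows from $T(t,0)=0$.\qed
\end{pf*}

%---------------------------------------------------------------------------------------------- Section 3
\section{Limit distribution functions}

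We begin with three classical tools.

Order the subsets of $[n]$ lexicographically: $R$ precedes $S$ if the least element of their symmetric difference belongs to $R$. The
{\em Kruskal--Katona theorem}\/ \cite{Kat68,Kru63} states that, for $r>m$, among all families of a given number of $m$-sets, the lexicographically
first $m$-sets minimize the number of $r$-sets containing a member of the family.

The {\em Moore--Shannon inequality}\/ \cite{BirEsaSau61,MooSha56} states that, for any lattice polynomial $h$, the function $\ell(F_h(t))-\ell(t)$ is
nondecreasing on $(0,1)$, where $\ell(u):=\log(u/(1-u))$.

{\em Valiant's amplification}\/ \cite{Val84} consists in substituting four copies of a read-once polynomial $s$, on disjoint sets of variables,
into $(x_1\vee x_2)\wedge(x_3\vee x_4)$. The result is read-once, with distribution function $\varphi\circ F_s$, where $\varphi(u):=2u^2-u^4$. The
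only fixed point of $\varphi$ in $(0,1)$ is $\psi:=(\sqrt5-1)/2$, where $\varphi'(\psi)=4^{1/\alpha}$, and the iterates satisfy
\begin{equation}\label{eq:quad}
\varphi^{r}(u)\leqslant(2u)^{2^r},\qquad 1-\varphi^{r}(u)\leqslant\big(4(1-u)\big)^{2^r}.
\end{equation}
Thus $\alpha\log_4(1/\delta)+O(1)$ iterations bring $\psi-\delta$ below $1/8$ and $\psi+\delta$ above $7/8$, after which (\ref{eq:quad}) applies.
Consequently (see \cite{Bop89,Val84}), for $0<\delta,\eta\leqslant 1/4$ there is an $r$ with
\begin{equation}\label{eq:Valiant}
4^r\leqslant C\delta^{-\alpha}\log^2(1/\eta),\qquad \varphi^r(\psi-\delta)\leqslant\eta,\qquad \varphi^r(\psi+\delta)\geqslant 1-\eta.
\end{equation}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $F$ be the distribution function of a probability measure on $[0,1]$. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] $F$ is a weak limit of functions $F_{h_k}$, where the $h_k$ are lattice polynomials.
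\item[(ii)] $F$ is a weak limit of functions $F_{h_k}$, where the $h_k$ are read-once lattice polynomials.
\item[(iii)] $F$ is admissible.
\item[(iv)] $F'(t)\geqslant T(t,F(t))$ for almost every $t\in(0,1)$.
\end{enumerate}
\end{thm}

The necessity of (iii) rests on the next lemma. It is the integrated form of the isoperimetric inequality of Ellis, Keller, and Lifshitz
\cite{EllKelLif19}, and we include a proof for completeness.

\begin{lem}\label{lem:KK}
For any lattice polynomial $h$, the function $F_h$ is admissible.
\end{lem}

\begin{pf*}{Proof.}
Let $\lambda\in(0,1)$ be dyadic. Adding dummy variables, we may assume that $h$ has $n$ variables and that $2^n\lambda$ is an integer. Let
$\mathcal{B}$ be the family of sets $S\subseteq[n]$ with $\sum_{i\in[n]\setminus S}2^{-i}<\lambda$. It is an initial segment of the lexicographic
order. If it has $b_m$ members of size $m$, then $L_t(\lambda)=\sum_m b_m t^m(1-t)^{n-m}$.

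We claim that $a_m>b_m$ implies $a_r\geqslant b_r$ for all $r>m$. Let $\mathcal{I}$ consist of the first $a_m$ sets of size $m$. It contains some
$S\notin\mathcal{B}$. Let $R\in\mathcal{B}$ have size $r$, and let $R'$ consist of its $m$ smallest elements. Since $R$ precedes $S$, the least
element $i$ of their symmetric difference lies in $R$. If $i\in R'$, then $R'$ precedes $S$. Otherwise $R'\subseteq R\cap[i-1]\subseteq S$, so that
$R'=S$. In both cases $R'\in\mathcal{I}$. Hence at least $b_r$ sets of size $r$ contain a member of $\mathcal{I}$, and the claim follows from the
Kruskal--Katona theorem.

There is thus an $m_0$ such that $a_m\leqslant b_m$ for $m<m_0$ and $a_m\geqslant b_m$ for $m\geqslant m_0$. By (\ref{eq:Fh}),
$$
\frac{F_h(t)-L_t(\lambda)}{t^{m_0}(1-t)^{n-m_0}}=\sum_{m=0}^n(a_m-b_m)\Big(\frac{t}{1-t}\Big)^{m-m_0},
$$
and every term on the right is nondecreasing in $t$. So the inequality $\Lambda_{F_h}(t)\geqslant\lambda$ persists when $t$ increases. Since the
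dyadic numbers are dense, $\Lambda_{F_h}$ is nondecreasing.\qed
\end{pf*}

For the converse, we first show that a read-once expression with constants can follow one curve, jump to a higher one, and so on. All the other
constructions derive from this one.

\begin{lem}\label{lem:glue}
Let $0=y_0<y_1<\cdots<y_K=1$, and let $\lambda_1\leqslant\cdots\leqslant\lambda_K$ be multiples of $2^{-N}$ in $[0,1)$. There is a read-once weighted
lattice polynomial $g$, with at most $KN$ variables and at most $3K-2$ occurrences of constants, all from $\{y_1,\ldots,y_K\}$, such that
$$
F_g(t)=L_t(\lambda_j)\qquad (y_{j-1}\leqslant t<y_j,\ t>0).
$$
\end{lem}

\begin{pf*}{Proof.}
We use induction on $N$. For $N=0$, take the constant $g=1$. Let $N\geqslant 1$ and let $x$ be a new variable. If all the $\lambda_j$ are less than
$1/2$, take $x\vee g_0$, where $g_0$ corresponds to the numbers $2\lambda_j$. If all are at least $1/2$, take $x\wedge g_1$, where $g_1$ corresponds
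to the numbers $2\lambda_j-1$. Both choices work by (\ref{eq:ops}) and (\ref{eq:L}).

Otherwise $\lambda_r<1/2\leqslant\lambda_{r+1}$ for some $r$. Let $g_0$ correspond to $2\lambda_1,\ldots,2\lambda_r$ and the points
$0,y_1,\ldots,y_{r-1},1$. Let $g_1$, on other variables, correspond to $2\lambda_{r+1}-1,\ldots,2\lambda_K-1$ and the points $0,y_{r+1},\ldots,y_K$.
Set
$$
g:=\big(x\vee(g_0\wedge y_r)\big)\wedge(g_1\vee y_r).
$$
For $t<y_r$, we have $g\leqslant t$ if and only if $x\vee g_0\leqslant t$. For $t\geqslant y_r$, we have $g\leqslant t$ if and only if
$x\wedge g_1\leqslant t$. Again (\ref{eq:ops}) and (\ref{eq:L}) give the required distribution function. There are at most $1+K(N-1)$ variables and
at most $2+(3r-2)+(3(K-r)-2)=3K-2$ occurrences of constants.\qed
\end{pf*}

Constants will be removed by means of the following variant of the constructions in \cite{Bop89,MooSha56,Val84}, in which the bound does not
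depend on the constant.

\begin{lem}\label{lem:switch}
For any $y\in[0,1]$ and $0<\varepsilon\leqslant 1/4$, there is a read-once lattice polynomial $s$ in at most
$C\varepsilon^{-\alpha}\log^3(1/\varepsilon)$ variables such that $\Pr[|s(\X)-y|>2\varepsilon]\leqslant\varepsilon^2$.
\end{lem}

\begin{pf*}{Proof.}
After moving $y$ by at most $\varepsilon$, we may assume that $\kappa:=\min(y,1-y)\geqslant\varepsilon$, provided we achieve accuracy $\varepsilon$.
Let $N:=\lceil\kappa^{-1}\log(100/\varepsilon)\rceil$. By (\ref{eq:mass}), some multiple $\lambda\in(0,1)$ of $2^{-N}$ satisfies
$|L_y(\lambda)-\psi|\leqslant\varepsilon/100$. Then $G(t):=L_t(\lambda)$ is the distribution function of a read-once polynomial in at most $N$
variables, and
$$
|\ell(G(y))-\ell(\psi)|\leqslant\frac{\varepsilon}{20}\leqslant\frac{\varepsilon}{4\kappa}.
$$
On $(y-\varepsilon,y+\varepsilon)$ we have $\ell'\geqslant 1/(2\kappa)$. The Moore--Shannon inequality thus gives
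$$
\ell(G(y-\varepsilon))\leqslant\ell(\psi)-\frac{\varepsilon}{4\kappa},\qquad \ell(G(y+\varepsilon))\geqslant\ell(\psi)+\frac{\varepsilon}{4\kappa}.
$$
So $G(y-\varepsilon)\leqslant\psi-\delta$ and $G(y+\varepsilon)\geqslant\psi+\delta$ with $\delta=c\,\varepsilon/\kappa$. Applying (\ref{eq:Valiant})
with $\eta=\varepsilon^2/2$, we obtain a suitable $s$ in at most
$4^rN\leqslant C\kappa^{\alpha-1}\varepsilon^{-\alpha}\log^3(1/\varepsilon)$ variables.\qed
\end{pf*}

\begin{prop}\label{prop:upper}
Let $F$ be an admissible distribution function on $[0,1]$ and let $K\geqslant 4$ be an integer. Then $d(F,F_h)\leqslant 4/K$ for some lattice
polynomial $h$ in at most $CK^2\log K$ variables, and also for some read-once lattice polynomial $h$ in at most $CK^{1+\alpha}\log^3K$ variables.
\end{prop}

\begin{pf*}{Proof.}
Set $\varepsilon:=1/K$, $y_j:=j/K$, $N:=\lceil K\log K\rceil$, and $\lambda_1:=0$. For $1\leqslant j<K$, let $\lambda_{j+1}$ be the largest multiple of
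$2^{-N}$ in $[0,1)$ not exceeding $\Lambda_F(y_j)$. These numbers are nondecreasing because $F$ is admissible. The polynomial $g$ of
Lemma~\ref{lem:glue} satisfies, by (\ref{eq:mass}),
$$
|F_g(y_j)-F(y_j)|\leqslant(1-\varepsilon)^N\leqslant\varepsilon\qquad(1\leqslant j<K),
$$
whence $d(F,F_g)\leqslant\varepsilon$. Note that changing each constant in $g$ by at most $2\varepsilon$ changes the value of $g$ by at most
$2\varepsilon$.

For the read-once statement, replace each occurrence of a constant with a polynomial from Lemma~\ref{lem:switch}, using new variables each time.
The resulting $h$ is read-once and has at most $KN+CK^{1+\alpha}\log^3K$ variables. Moreover,
$\Pr[|h(\X)-g(\X)|>2\varepsilon]\leqslant 3K\varepsilon^2=3\varepsilon$, so that $d(F_g,F_h)\leqslant 3\varepsilon$.

For the other statement, take a single set of $M:=\lceil K^2\log K\rceil$ new variables, and replace $y_j$ with their $\lceil My_j\rceil$th order
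statistic, which is a lattice polynomial. By Hoeffding's inequality, this order statistic is within $2\varepsilon$ of $y_j$ except with probability
at most $2e^{-2M\varepsilon^2}\leqslant 2\varepsilon^2$. Summing over the $K$ values of $j$, we conclude as before.\qed
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:main}.}
Proposition~\ref{prop:upper} shows that (iii) implies (ii), which implies (i). Assume (i). At the continuity points of $F$ we have
$\Lambda_{F_{h_k}}\to\Lambda_F$, so $\Lambda_F$ is nondecreasing on these points by Lemma~\ref{lem:KK}. As $\Lambda_F$ is right-continuous, (iii)
follows.

Assume (iii), let $F$ be differentiable at $t$, and set $\lambda:=\Lambda_F(t)$. Then $F(s)\geqslant L_s(\lambda)$ for $s\geqslant t$, with equality at
$s=t$. This gives (iv).

Finally, assume (iv) and suppose that $\lambda:=\Lambda_F(a)>\Lambda_F(b)$ for some $0<a<b<1$. The function $D(t):=L_t(\lambda)-F(t)$ is lower
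semicontinuous, with $D(a)=0<D(b)$. Let $s$ be the last point of $[a,b]$ at which $D\leqslant 0$. Since $F(t)-F(s)\geqslant\int_s^tF'$,
Lemma~\ref{lem:reg} gives, for a suitable $\kappa$,
$$
0<D(t)\leqslant C_\kappa\int_s^t\omega(D(u))\,\mathrm{d}u\qquad(s<t\leqslant b).
$$
As $\omega$ is nondecreasing on $[0,1]$ and $\int_0^1\mathrm{d}x/\omega(x)=\infty$, Osgood's lemma forces $D=0$ on $(s,b]$, a contradiction.\qed
\end{pf*}

\begin{rem}
\begin{enumerate}
\item[(i)] Constants are limits in probability of order statistics. Hence every class lying between the read-once lattice polynomials and the
weighted lattice polynomials has the same limit distributions. This covers two-terminal networks and Sugeno integrals.

\item[(ii)] For the linear combinations of lattice polynomials studied in \cite{MarKoj08} there is no restriction at all. Indeed, linear
combinations of constants and of the functions $x_1\wedge y$ give all continuous piecewise linear functions of $x_1$, so every distribution on $\R$
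is a limit.

\item[(iii)] The limits of Choquet integrals, which are the convex combinations of lattice polynomials, form an intermediate class that we do not
characterize. It contains the uniform distribution on $[0,0.9]$, as the limit for $0.9\,x_1+0.1(x_2\wedge\cdots\wedge x_n)$. This distribution is
not admissible, since $t/0.9$ lies above $L_t(5/8)=t+(1-t)t^2$ near $0$ and below it at $1/2$.
\end{enumerate}
\end{rem}

%---------------------------------------------------------------------------------------------- Section 4
\section{Rates of approximation}

Define
$$
e_n:=\sup_F\,\min_h\, d(F,F_h),
$$
where $F$ ranges over the admissible distribution functions on $[0,1]$ and $h$ over the lattice polynomials in at most $n$ variables. Define
$e_n^{\mathrm{ro}}$ in the same way with read-once $h$.

\begin{thm}\label{thm:rates}
For all $n\geqslant 2$, we have
$$
c\,\sqrt{\frac{\log n}{n}}\leqslant e_n\leqslant C\,\sqrt{\frac{\log n}{n}}
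\qquad\mbox{and}\qquad
\frac{c\,n^{-\gamma}}{\log^2n}\leqslant e_n^{\mathrm{ro}}\leqslant C\,n^{-\gamma}\log n.
$$
\end{thm}

We will use {\em Boppana's inequality}\/ \cite{Bop89}: for any read-once lattice polynomial $h$ in $m$ variables,
\begin{equation}\label{eq:Boppana}
F_h'(t)\leqslant m^{1/\alpha}\,\frac{H(F_h(t))}{H(t)}\qquad(0<t<1),
\end{equation}
where $H(u):=-u\log u-(1-u)\log(1-u)$. Applied to a point mass, it only yields $e_n^{\mathrm{ro}}\geqslant c\,n^{-1/\alpha}$. To reach the exponent
$\gamma$, we bound the oscillation of the density.

\begin{prop}\label{prop:osc}
For any read-once lattice polynomial $h$ in $n\geqslant 2$ variables,
$$
\int_{1/4}^{3/4}\frac{|F_h''(t)|}{1+F_h'(t)}\,\mathrm{d}t\leqslant C\,n^{\gamma}\log^2n.
$$
\end{prop}

\begin{pf*}{Proof.}
View the expression of $h$ as a binary tree with $n$ leaves, and let $F_u$ be the distribution function of the subexpression at a node $u$. Set
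$\eta:=n^{-2}$ and
$$
\sigma_u:=\frac{F_u'}{\eta+F_u}+\frac{F_u'}{\eta+1-F_u},\qquad \sigma:=\max_u\sigma_u.
$$
Note that, for every $u$,
\begin{equation}\label{eq:intsigma}
\int_0^1\sigma_u(t)\,\mathrm{d}t=2\log(1+n^2).
\end{equation}

We first bound the integrand in terms of $\sigma$. Through (\ref{eq:ops}), $F_h$ is an affine function of $F_u$. Let $\pi_u=\pi_u(t)\in[0,1]$ be its
slope. By the chain rule, $\pi_uF_u'$ is the sum of the $\pi_i$ over the leaves $i$ below $u$, and $F_h'$ is the sum over all leaves. Denote the
children of an internal node $u$ by $a=a(u)$ and $b=b(u)$, where $b$ has no more leaves than $a$. Differentiating (\ref{eq:ops}) twice and
descending the tree, we get
$$
F_h''=\sum_{u\ \mathrm{internal}}\pm\,2\,\pi_u\,F_a'\,F_b'.
$$
Since $\pi_b$ equals $\pi_uF_a$ or $\pi_u(1-F_a)$, we have $\pi_uF_a'\leqslant\sigma(\pi_b+\eta)$. Each leaf lies below at most $\log_2n$ of the nodes
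$b(u)$, so $\sum_u\pi_bF_b'\leqslant F_h'\log_2n$. Also $F_b'\leqslant n$, so $\eta\sum_uF_b'\leqslant 1$. Therefore
\begin{equation}\label{eq:second}
|F_h''|\leqslant 2\sigma\,(1+F_h')\log_2n.
\end{equation}

We now bound $\sigma$. Fix an integer $m\geqslant 2$ and mark some nodes, proceeding from the leaves to the root. A leaf below $u$ is {\em free}\/ for
$u$ if it does not lie below a marked proper descendant of $u$, and $u$ is marked if it has at least $m$ free leaves. Every node then has fewer than
$2m$ free leaves. Distinct marked nodes have disjoint sets of free leaves, so at most $n/m$ nodes are marked.

Fix a node $u$, and let $v_1,\ldots,v_r$ be its maximal marked proper descendants. Condition on the vector $\xi$ that records which of the
subexpressions at $v_1,\ldots,v_r$ exceed $t$. This gives $F_u(t)=\sum_\xi P_\xi(t)G_\xi(t)$, where $P_\xi$ is a product of factors $F_{v_i}$ or
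$1-F_{v_i}$, and $G_\xi$ is $0$, $1$, or the distribution function of a read-once polynomial in fewer than $2m$ variables. Hence
\begin{equation}\label{eq:split}
F_u'=\sum_\xi P_\xi\,G_\xi'+\sum_{i=1}^r\rho_i\,F_{v_i}',
\end{equation}
where $\rho_i\in[0,1]$ is the slope of $F_u$ as an affine function of $F_{v_i}$. This affine function maps $[0,1]$ into itself, so
$$
\rho_i(\eta+F_{v_i})\leqslant\eta+F_u,\qquad \rho_i(\eta+1-F_{v_i})\leqslant\eta+1-F_u.
$$
On $[1/4,3/4]$, by (\ref{eq:Boppana}) and the concavity of $H$, the first sum in (\ref{eq:split}) is at most $Cm^{1/\alpha}H(F_u)$. Moreover,
$H(z)\leqslant(\eta+\min(z,1-z))\log(e/\eta)$ for $z\in[0,1]$. Thus $\sigma_u\leqslant Cm^{1/\alpha}\log n+\sum_i\sigma_{v_i}$, and so
$$
\sigma\leqslant Cm^{1/\alpha}\log n+\sum_{v\ \mathrm{marked}}\sigma_v\qquad\mbox{on }[1/4,3/4].
$$
By (\ref{eq:intsigma}), the integral of $\sigma$ over this interval is at most $C(m^{1/\alpha}+n/m)\log n$. We take $m=\lceil n^{\alpha\gamma}\rceil$ and
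use (\ref{eq:second}).\qed
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:rates}.}
The upper bounds follow from Proposition~\ref{prop:upper}, since $3\gamma<1$.

To bound $e_n$ from below, let $F$ be the distribution function of the point mass at $1/2$, which is admissible. If $h$ has at most $n$ variables
and $d(F,F_h)<\varepsilon\leqslant 1/4$, then $F_h(1/2-\varepsilon)\leqslant\varepsilon$ and $F_h(1/2+\varepsilon)\geqslant 1-\varepsilon$. Let $P_\pm$ be the
distribution of the set $\{i\in[n]:X_i\leqslant 1/2\pm\varepsilon\}$. Applying the Cauchy--Schwarz inequality on $\mathcal{A}_h$ and on its complement,
we get
$$
e^{-4n\varepsilon^2}\leqslant(1-4\varepsilon^2)^{n/2}=\sum_{S\subseteq[n]}\sqrt{P_-(S)P_+(S)}\leqslant 2\sqrt{\varepsilon}.
$$
This fails for $\varepsilon=\frac1{10}\sqrt{\log n/n}$.

To bound $e_n^{\mathrm{ro}}$ from below, we use a staircase. Let $\varepsilon>e_n^{\mathrm{ro}}$, let $A$ be the supremum of $T$ on
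$[1/4,3/4]\times[0,1]$, and set
$$
B:=2A+2,\qquad K:=\Big\lfloor\frac{1}{8(A+B)\varepsilon}\Big\rfloor,\qquad t_j:=\frac14+4j\varepsilon.
$$
Let $F$ vanish before $t_0$. For $0\leqslant j<K$, let it jump by $4B\varepsilon$ at $t_j$ and then follow, on $[t_j,t_{j+1})$, the curve
$t\mapsto L_t(\lambda)$ on which it has landed. Let $F=1$ from $t_K$ on. We have $t_K\leqslant 3/4$, and the total rise before $t_K$ is at most
$4K(A+B)\varepsilon\leqslant 1/2$. So $F$ is well defined, and it is admissible.

Choose a read-once $h$ in at most $n$ variables with $d(F,F_h)<\varepsilon$. Then $F_h(t_j+\varepsilon)\geqslant F(t_j)-\varepsilon$ and
$F_h(t_j-\varepsilon)\leqslant F(t_j-)+\varepsilon$. For $1\leqslant j<K$, it follows that
\begin{eqnarray*}
F_h(t_j+\varepsilon)-F_h(t_j-\varepsilon)&\geqslant&(4B-2)\,\varepsilon,\\
F_h(t_{j+1}-\varepsilon)-F_h(t_j+\varepsilon)&\leqslant&(4A+2)\,\varepsilon.
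\end{eqnarray*}
Both intervals have length $2\varepsilon$. Hence $1+F_h'$ is at least $2B$ somewhere in the first and at most $B$ somewhere in the second. The total
variation of $\log(1+F_h')$ on $[1/4,3/4]$ is therefore at least $(K-1)\log 2$. Proposition~\ref{prop:osc} gives $K+1\leqslant Cn^\gamma\log^2n$, whence
$\varepsilon\geqslant c\,n^{-\gamma}/\log^2n$.\qed
\end{pf*}

%---------------------------------------------------------------------------------------------- Section 5
\section{Application to reliability theory}

The lifetime of a coherent system is a lattice polynomial $h$ of the lifetimes of its components, and the system is series-parallel when $h$ is
read-once. If the component lifetimes are independent with a common distribution function $G$, the system lifetime has distribution function
$F_h\circ G$. Small probabilities matter in this context, and weak convergence does not control them. The next result does.

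\begin{thm}\label{thm:relative}
For any lattice polynomial $h$ and any $\eta>0$, there is a read-once lattice polynomial $f$ such that
$$
|F_f(t)-F_h(t)|\leqslant\eta\,\min\big(F_h(t),1-F_h(t)\big)\qquad(0\leqslant t\leqslant 1).
$$
\end{thm}

\begin{pf*}{Proof.}
Let $h$ have $n$ variables, and write $F:=F_h$, $\Lambda:=\Lambda_F$, and $w(t):=\min(t,1-t)^n$. By (\ref{eq:Fh}), $w\leqslant\min(F,1-F)$. It thus
suffices to achieve $|F_f-F|\leqslant 2\eta w$ on $(0,1)$ for each $\eta\in(0,1)$.

Set $\Lambda_N:=2^{-N}\lfloor 2^N\Lambda\rfloor$ and $F_N(t):=L_t(\Lambda_N(t))$. We claim that, for $N$ large enough,
\begin{equation}\label{eq:FN}
0\leqslant F-F_N\leqslant\eta\,w\qquad\mbox{on }(0,1).
\end{equation}
The number $\Lambda(0+)\in[0,1)$ has a binary expansion with infinitely many zeros. A prefix containing $n+1$ zeros defines a closed dyadic interval
that contains $\Lambda(t)$ for all small $t$. It then contains $\Lambda_N(t)$ too, once $N$ exceeds the length of the prefix. By (\ref{eq:mass}),
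$F(t)-F_N(t)\leqslant t^{n+1}$ in a neighborhood of $0$ that does not depend on $N$. Likewise, an expansion of $\Lambda(1-)\in(0,1]$ with infinitely
many ones gives $F(t)-F_N(t)\leqslant(1-t)^{n+1}$ near $1$. On compact subsets of $(0,1)$, $F_N\to F$ uniformly. This proves (\ref{eq:FN}).

Fix such an $N$. Since $\Lambda_N$ is a nondecreasing right-continuous step function, Lemma~\ref{lem:glue} gives a read-once weighted polynomial $g$
with $F_g=F_N$ on $(0,1)$. As $F_N>0$, the rules $1\vee z=1$ and $1\wedge z=z$ eliminate the constant $1$ from $g$. The remaining constants, which
occur $k$ times say, lie in $(2\kappa,1-2\kappa)$ for some $\kappa\in(0,1/4)$.

Let $\varepsilon<\kappa/2$. For each occurrence of a constant, take a polynomial $s$ from Lemma~\ref{lem:switch} on new variables. If it has $M$
variables, then $F_s(t)\leqslant\min(\varepsilon^2,Mt)$ for $t\leqslant\kappa$, and $1-F_s(t)\leqslant\min(\varepsilon^2,M(1-t))$ for $t\geqslant 1-\kappa$.
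Further amplification preserves the probability bound of Lemma~\ref{lem:switch}. By (\ref{eq:quad}), after sufficiently many rounds we have
$$
F_s\leqslant\varepsilon w\ \mbox{ on }(0,\kappa],\qquad 1-F_s\leqslant\varepsilon w\ \mbox{ on }[1-\kappa,1).
$$
Let $f$ be obtained from $g$ by substituting these polynomials for the constants. On the two intervals above, $|F_f-F_N|\leqslant k\varepsilon w$.
Moreover, $d(F_f,F_g)\to 0$ as $\varepsilon\to 0$. By (\ref{eq:FN}), on $[\kappa,1-\kappa]$ we therefore have
$$
F(t-\delta)-\eta\,w(t-\delta)-\delta\leqslant F_f(t)\leqslant F(t+\delta)+\delta,
$$
where $\delta\to 0$ with $\varepsilon$. Since $F$ and $w$ are continuous and $w\geqslant\kappa^n$ there, $|F_f-F|\leqslant 2\eta w$ holds on all of
$(0,1)$ for small $\varepsilon$.\qed
\end{pf*}

Theorem~\ref{thm:main} also determines the closure of the range of the first two moments computed in \cite{Mar06,MarKoj08}, in the case of lattice
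polynomials. Let $Z_\lambda$ be a random variable on $[0,1]$ with $\Pr[Z_\lambda\leqslant t]=L_t(\lambda)$ for $0<t<1$. If $\lambda=\sum_j2^{-i_j}$ with
$i_1<i_2<\cdots$, then $L_t(\lambda)=\sum_jt^{i_j-j+1}(1-t)^{j-1}$ by (\ref{eq:mass}). In terms of the beta function,
$$
\E[Z_\lambda^r]=1-r\sum_j\mathrm{B}(i_j-j+r+1,\,j)\qquad(r\geqslant 1).
$$

\begin{cor}
The closure of the set of pairs $(\E[h(\X)],\mathrm{Var}[h(\X)])$, where $h$ is a lattice polynomial, is
$$
\big\{(\E[Z_\lambda],v):\ 0\leqslant\lambda\leqslant 1,\ 0\leqslant v\leqslant\mathrm{Var}[Z_\lambda]\big\}.
$$
\end{cor}

\begin{pf*}{Proof.}
By Theorem~\ref{thm:main} and compactness, the closure consists of the pairs given by admissible distribution functions $F$. The mean of $Z_\lambda$
decreases continuously from $1$ to $0$, so it equals the mean $\mu$ of $F$ for some $\lambda$. The difference $F(t)-L_t(\lambda)$ has integral zero,
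and it is nonpositive before some point $s$ and nonnegative after it. Hence $\mathrm{Var}[Z_\lambda]$ exceeds the variance of $F$ by
$$
2\int_0^1(t-s)\big(F(t)-L_t(\lambda)\big)\,\mathrm{d}t\geqslant 0.
$$
Conversely, let $0<\lambda<1$ and $\mu=\E[Z_\lambda]$. For $a\in[0,\mu]$ there is a unique $b\in[\mu,1]$, depending continuously on $a$, such that
$(Z_\lambda\vee a)\wedge b$ has mean $\mu$. This variable has an admissible distribution function, and its variance moves continuously from
$\mathrm{Var}[Z_\lambda]$ to $0$. The cases $\lambda=0$ and $\lambda=1$ are point masses.\qed
\end{pf*}

For systems with infinitely many components, no closure is needed. Let $P_t$ be the product measure on $\{0,1\}^{\mathbb{N}}$ under which each
coordinate equals $1$ with probability $t$. The {\em percolation function}\/ of an infinite, connected, locally finite rooted graph is the
probability that the root lies in an infinite cluster when each edge is kept independently with probability $t$. It is a distribution function on
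$[0,1]$.

\begin{cor}
\begin{enumerate}
\item[(i)] A function $F:(0,1)\to[0,1]$ is of the form $F(t)=P_t(A)$ for some increasing Borel set $A$ if and only if it is admissible.
\item[(ii)] The weak limits of percolation functions are exactly the admissible distribution functions, and all of them are limits of percolation
functions of locally finite trees.
\end{enumerate}
\end{cor}

\begin{pf*}{Proof.}
(i) Let $F(t)=P_t(A)$, let $s<t$, and let $0<\lambda<\Lambda_F(s)$. Choose a compact set $Q\subseteq A$ with $P_s(Q)\geqslant L_s(\lambda)$. Let $A_n$
consist of the sequences whose first $n$ coordinates dominate those of some point of $Q$. By Lemma~\ref{lem:KK} (or trivially, if $A_n$ is the whole
space), $P_t(A_n)\geqslant L_t(\lambda)$. By compactness the sets $A_n$ decrease to a subset of $A$, so $\Lambda_F(t)\geqslant\lambda$.

Conversely, extend $\Lambda_F$ by $\Lambda_F(0):=0$ and $\Lambda_F(1):=1$. The set of sequences $\xi$ satisfying
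$$
\sum_{i\geqslant 1}2^{-i}(1-\xi_i)\leqslant\Lambda_F\Big(\liminf_{n\to\infty}\frac{\xi_1+\cdots+\xi_n}{n}\Big)
$$
is increasing, and by the law of large numbers it has $P_t$-measure $F(t)$.

(ii) Percolation functions are admissible by (i), and so are their limits by Theorem~\ref{thm:main}. For the converse, let $\Gamma_0$ be a single
vertex with label $1$. Obtain $\Gamma_{N+1}$ from two copies of $\Gamma_N$ by joining their roots with an edge. Each label $a$ becomes $(1+a)/2$ in the
first copy, which supplies the root, and $a/2$ in the second. By induction and (\ref{eq:L}), the root of $\Gamma_N$ is connected to a vertex with label
at most $\lambda$ with probability $L_t(2^{-N}\lfloor 2^N\lambda\rfloor)$.

Given an admissible $F$, attach to the vertex labeled $a$, by their roots, $M$ copies of an infinite locally finite tree with critical probability
$\inf\{t:\Lambda_F(t)\geqslant a\}$, where $\inf\varnothing:=1$. Spherically symmetric trees realize every critical probability in $[0,1]$
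\cite{Lyo90}. As $M\to\infty$, the percolation function tends to $L_t(2^{-N}\lfloor 2^N\Lambda_F(t)\rfloor)$ for all but finitely many $t$. This tends
to $F(t)$ as $N\to\infty$.\qed
\end{pf*}

\begin{exmp}
Suppose that the components have independent exponential lifetimes of rate $1$, and that we want a system lifetime that is nearly exponential of
rate $a>0$. This requires $1-(1-t)^a$ to be a limit of functions $F_h$. Exchanging $\wedge$ and $\vee$, we may consider $t^a$ instead. For
$a\geqslant 1$ the Moore--Shannon inequality holds, and the target belongs to the class of \cite{BirEsaMar66}. However, if $k<a<k+1$ for an integer $k$
and $r$ is large, then $t^a$ lies above
$$
L_t\big(2^{-k}(1-2^{-r})\big)=t^k\big(1-(1-t)^r\big)
$$
near $0$ and below it at $1/2$. By Theorem~\ref{thm:main}, the rate $a$ can be approached if and only if it is an integer.

In contrast, the lifetime distribution of the two-out-of-three system, for which $F_h(t)=3t^2-2t^3$, is approached by series-parallel systems with
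arbitrarily small relative error in both tails, by Theorem~\ref{thm:relative}.
\end{exmp}

\end{document}
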